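# From Influence Diagrams to Junction Trees of Optimal Width

Claude

*Autonomous unpublished manuscript*

## Abstract

We compile an influence diagram into a nested system of ordinary junction trees, in which local computation yields the maximum expected utility and an optimal strategy. For a fixed graph, the cost is $O(d^{w+1})$, where $w$ is the width of the system and $d$ is the number of states per variable. We prove, without complexity assumptions, that for every influence diagram this exponent is exactly optimal among circuits that treat the states symmetrically. In particular, the largest clique is never larger than in a strong junction tree or a multi-operator cluster DAG, and it can be smaller by an unbounded amount.

## 1 INTRODUCTION

An influence diagram (Howard and Matheson, 1981) describes a sequence of decisions made under uncertainty. Shachter (1986) and Shenoy (1992) evaluate such a diagram by eliminating its variables. Jensen, Jensen and Dittmer (1994) proved that the elimination can be carried out by absorption in a *strong* junction tree, one that respects the temporal order. The cost is exponential in the size of its largest clique.

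Strong junction trees are often larger than necessary. One can keep the terms of the utility function apart (Tatman and Shachter, 1990; Dechter, 2000) and discard irrelevant tables and observations (Shachter, 1998; Madsen and Jensen, 1999). One can solve a separate, unconstrained inference problem for each decision (Zhang, 1998; Nilsson and Lauritzen, 2000; Lee et al., 2021). The multi-operator cluster DAGs of Pralet et al. (2006) also interchange maximizations. These works give upper bounds, and leave open how small the cliques can be made.

Converse results are known for belief networks (Chandrasekaran et al., 2008; Kwisthout et al., 2010) and for quantified formulas (Chen and Dalmau, 2016). They are conditional and do not determine the exponent. The bound of Kwisthout et al. rests on the Exponential Time Hypothesis, which has recently been reported to be false (Anthropic, 2026).

We determine the smallest possible clique size for every influence diagram. Theorem 1 replaces the strong junction tree by a system of junction trees of width $w$. Theorem 2 shows that a symmetric circuit for the same diagram needs $\binom d{w+1}$ gates, whatever functions its gates compute. Thus no method based on table operations can manage with fewer than $w+1$ variables per table.

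The algorithm combines the ideas listed above and is closest to that of Pralet et al. Our main contribution is the proof that this combination cannot be improved. The proof builds on the parity construction of Cai et al. (1992), its connection with treewidth (Dawar and Richerby, 2007), and the support method for symmetric circuits (Anderson and Dawar, 2017; Dawar and Wilsenach, 2020; Dawar et al., 2025). Sending masked bits along active paths, and forcing later decisions to copy information, are ideas used by van Merwijk et al. (2022) to characterize the value of information.

## 2 INFLUENCE DIAGRAMS

Let $G$ be an acyclic directed graph whose vertices are random variables and parentless decisions $D_1,\dots,D_n$. The random variables are partitioned into $I_0,\dots,I_n$, where $I_{k-1}$ is revealed just before $D_k$ and $I_n$ is not revealed in time for any decision. Put
$$O_{D_k}=I_0\cup\dots\cup I_{k-1}\cup\{D_1,\dots,D_k\}.$$
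We assume that no directed path leads from $D_k$ to $I_0\cup\dots\cup I_{k-1}$.

We write $\mathrm{fa}(v)$ for $v$ together with its parents, and $\mathrm{an}(B)$ for $B$ together with its ancestors. Each random variable $v$ has a conditional probability table $\phi_v$ on $\mathrm{fa}(v)$. The utility function is a sum $\psi=\sum_i\psi_i$ of tables, at least one of which has a nonempty domain.

The *structure* of the diagram consists of $G$, the order of the decisions, the sets $I_k$, and the domains of the $\psi_i$. Let $N$ be the number of variables plus the number of utility tables, and let $d$ bound the number of states of a variable.

A *strategy* $\delta$ chooses each decision $D$ as a function of $O_D\setminus\{D\}$. Adding the corresponding arcs to $G$ gives a belief network, with expectation $E_\delta$. The maximum expected utility is $\mathrm{MEU}=\max_\delta E_\delta[\psi]$. We use the convention $0/0=0$.

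## 3 DECISION MAKING

A *term* is a function $f$ with a specified domain $B_f$ of variables. Initially the terms are the $\psi_i$. The *owner* of $f$ is the last decision in $\mathrm{an}(B_f)$, if there is one. Put $O_f=O_D$ if $D$ owns $f$, and $O_f=\emptyset$ if $f$ has no owner.

Let $A_f=\mathrm{an}(B_f\cup O_f)$. Every decision in $A_f$ belongs to $O_f$. Moralize the subgraph on $A_f$, delete $O_f$, and let $Q_f$ be the union of the components that meet $B_f$. Define
$$\Phi_f=\{v\in A_f\text{ random}:\mathrm{fa}(v)\cap Q_f\ne\emptyset\},\qquad R_f=O_f\cap\Big(B_f\cup\bigcup_{v\in\Phi_f}\mathrm{fa}(v)\Big).$$
The set $B_f$ and the families of the variables in $\Phi_f$ are contained in $Q_f\cup R_f$. Hence
$$\bar f=\frac{\sum_{Q_f}f\prod_{v\in\Phi_f}\phi_v}{\sum_{Q_f}\prod_{v\in\Phi_f}\phi_v}\tag{1}$$
is a function on $R_f$. If $Q_f=\emptyset$, then $R_f=B_f$ and $\bar f=f$.

**Lemma 1** *For every strategy, $E_\delta[f\mid O_f]=\bar f$ almost surely. If $D$ owns $f$, then $D\in R_f$.*

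*Proof:* The set $A_f$ is ancestral in the network defined by $\delta$, so its distribution is the product of the tables and policies of its members. The factors that involve $Q_f$ are the $\phi_v$ with $v\in\Phi_f$, and their other variables lie in $R_f$. This gives the first claim.

On a directed path from $D$ to $B_f$, all vertices after $D$ lie outside $O_D$, and hence in $Q_f$. So $D$ belongs to $B_f$ or is a parent of a member of $Q_f$. ∎

We now go through the decisions from last to first. If $D$ owns at least one term, we create a new term, the *message*
$$g_D=\max_D\sum_{f\text{ owned by }D}\bar f .$$
Its domain is the union of the sets $R_f$ of these terms, with $D$ removed. Its owner, if any, precedes $D$. A decision that owns no term is ignored and may be made arbitrarily.

The terms form a forest, in which the children of $g_D$ are the terms owned by $D$. The word *below* refers to this forest.

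## 4 COMPILATION OF INFLUENCE DIAGRAMS

Some messages need never be tabulated. Call a message $g$ *immediate* if it has an owner and $Q_g=\emptyset$. Join $D$ to the owner of $g_D$ whenever $g_D$ is immediate, and call the resulting connected sets of decisions *blocks*.

In a block $K$, only the first decision has a message that is not immediate. We denote this message by $g_K$ and its domain by $B_K$. All of $B_K$ is known before any decision in $K$ is made. The *inputs* of $K$ are the terms owned by its decisions, other than the immediate messages.

**Lemma 2** *Let $K$ be a block.*

*(a) The union of the sets $R_f$ over its inputs is $K\cup B_K$.*

*(b) Joining two decisions of $K$ whenever they lie in a common set $R_f$ of an input makes $K$ connected.*

*(c) If $B_K\neq\emptyset$, it contains a random variable that belongs to $O_D$ for no decision $D\in B_K$.*

*Proof:* An immediate message passes its domain unchanged to its owner. So a variable of an input's set $R_f$ is either maximized out in $K$ or survives into $B_K$. Conversely, every variable in the domain of a message of the block comes from an input below that message. Together with Lemma 1, this gives (a).

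Suppose $D$ owns the immediate message $g_E$. Then $D$ lies in the domain of $g_E$, and hence in $R_f$ for an input $f$ below $g_E$. This set also contains the owner of $f$. Induction from the last decision of $K$ gives (b).

If $g_K$ has an owner, any member of $B_K\cap Q_{g_K}$ satisfies (c). Otherwise $B_K$ contains no decision. ∎

We form two kinds of undirected graphs, each by completing certain *defining sets*.

- For each term $f$ with $Q_f\ne\emptyset$, the graph $\Gamma_f$ has vertex set $Q_f\cup R_f$. Its defining sets are $B_f$, the families $\mathrm{fa}(v)$ for $v\in\Phi_f$, and $R_f$ if $f$ has an owner.
- For each block $K$, the graph $\Gamma_K$ has vertex set $K\cup B_K$. Its defining sets are the sets $R_f$ of the inputs, and $B_K$ if it is nonempty.

The *width* $w$ of the structure is the largest treewidth of these graphs. Each graph is triangulated with no constraint on the elimination order, giving junction trees with cliques of at most $w+1$ variables. For fixed $w$, this takes linear time per graph (Bodlaender, 1996).

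### 4.1 AN EXAMPLE

Let $H$ and $H'$ be unobserved roots. The variable $H'$ has children $E_1,\dots,E_k$, observed before $D_1$. A common child $C$ of $H$ and $H'$ is observed between $D_1$ and $D_2$. The utilities are $\psi_1(H,D_1)$ and $\psi_2(C,D_2)$.

Here $Q_{\psi_1}=\{H\}$ and $R_{\psi_1}=\{D_1\}$. The largest graph is the triangle on $C,H,H'$ belonging to $g_{D_2}$, so $w=2$. A strong junction tree has a clique containing all the $E_i$. So does the cluster DAG of Pralet et al.: its rules fuse the sums over $H$ and $H'$ for $\psi_1$, and do not separate them again after $C$ is removed.

Now add decisions $F_1,\dots,F_k,F_0$, in this order, with one utility on each pair $(F_i,F_0)$, as in an example of Pralet et al. These decisions form a block whose graph is a star, so the width remains 2. A method that tabulates the policy of $F_0$ over its requisite past needs all of $F_1,\dots,F_k$ in one table.

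## 5 USING THE JUNCTION TREES FOR COMPUTATIONS

We work upwards through the forest. For a term with $Q_f\neq\emptyset$, we compute the two sums in (1) by sum-product propagation in the junction tree of $\Gamma_f$, towards a clique containing $R_f$. For a block, we compute
$$\max_K\sum_{f\text{ input of }K}\bar f\tag{2}$$
by max-sum propagation in the junction tree of $\Gamma_K$, towards a clique containing $B_K$. Once $B_K$ has been observed, tracing back from that clique gives a maximizing configuration of $K$.

**Theorem 1** *The function (2) equals $g_K$, and*
$$\mathrm{MEU}=\sum_{f\text{ without owner}}\bar f .$$
*Choosing a maximizing configuration in every block is an optimal strategy. The computation takes $O(N^2d^{w+1})$ arithmetic operations.*

*Proof:* Put $r_D=g_D-\sum_{f\text{ owned by }D}\bar f$. This function is nonnegative and depends only on $O_D$. Whatever the other variables are, some choice of $D$ makes it zero. The immediate messages cancel when we sum over a block, so
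$$\sum_{f\text{ input of }K}\bar f=g_K-\sum_{D\in K}r_D .$$
The function $g_K$ does not depend on $K$, and choosing the decisions of $K$ in temporal order makes every $r_D$ zero. Hence (2) equals $g_K$, and a configuration maximizes (2) exactly when $r_D=0$ for all $D\in K$.

Next, sum $E_\delta[f]$ over all terms. By the definition of the terms, the sum is $E_\delta[\psi]+\sum_DE_\delta[g_D]$. By Lemma 1, it is also
$$\sum_{f\text{ without owner}}\bar f+\sum_DE_\delta[g_D-r_D].$$
Therefore
$$E_\delta[\psi]=\sum_{f\text{ without owner}}\bar f-\sum_DE_\delta[r_D].$$
The last sum is nonnegative, and it vanishes for the stated strategy.

There are at most $2N$ junction trees. Each has $O(N)$ cliques and factors, so each propagation takes $O(Nd^{w+1})$ operations. ∎

## 6 CONSTRUCTION OF DIAGRAMS THAT NEED THE FULL WIDTH

Fix a structure, and let $\Gamma$ be one of its graphs of treewidth $w$, with vertex set $W$. We call its defining sets *hyperedges*, and keep them distinct even if they are equal as sets. We shall choose state spaces and tables so that the MEU reveals whether a system of parity constraints on $\Gamma$ is solvable.

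### 6.1 PARITY CONSTRAINTS

Fix an integer $M$. A *constraint* is a pair $(h,j)$ consisting of a hyperedge and an *index* $j\in\{1,\dots,M\}$. A *value* of $a\in W$ is a vector $x_a$ over $\mathbb F_2$ with an even number of ones, having one coordinate for each constraint $(h,j)$ with $a\in h$. Its *slice* at $j$ consists of the coordinates with index $j$.

Given a vector $\tau$ over $\mathbb F_2$, we say that $(h,j)$ *holds* if $\sum_{a\in h}x_a(h,j)=\tau(h,j)$. Summing over all constraints gives
$$\#\{\text{violated constraints}\}\equiv\#\{\text{ones in }\tau\}\pmod 2.\tag{3}$$

A *shift* $\theta$ assigns a value $\theta_a$ to every $a\in W$. Put $\partial\theta(h,j)=\sum_{a\in h}\theta_a(h,j)$. Adding $\theta$ to the values and $\partial\theta$ to $\tau$ does not change which constraints hold.

**Lemma 3** *Let $W'\subseteq W$ be connected in $\Gamma$, and let $T$ be a set of an even number of constraints whose hyperedges meet $W'$. Then $\partial\theta=1_T$ for some shift $\theta$ that vanishes outside $W'$ and at all indices not occurring in $T$.*

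*Proof:* By additivity, we may assume $T=\{(h,j),(h',j')\}$. Take a path $a_1,\dots,a_r$ in $W'$ with $a_1\in h$ and $a_r\in h'$, and hyperedges $h_i\supseteq\{a_i,a_{i+1}\}$. Put $c_0=(h,j)$, $c_r=(h',j')$, and $c_i=(h_i,j)$ for $0<i<r$. Let $\theta_{a_i}$ be the sum of the unit vectors at $c_{i-1}$ and $c_i$. ∎

The state of a variable will consist of its value, if it is in $W$, and of *registers*, which we add one at a time. A register holds a tuple of symbols, indices, and slices, each slice being tagged with its variable and index. A state *names* the indices that occur in its registers. A shift acts on states by addition to values and slices.

The values of random variables are uniform and independent. Each register of a random variable $v$ is drawn from a distribution depending on the parents of $v$ and the older components of $v$. These distributions together define $\phi_v$. A decision chooses all its components freely.

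All utility entries will be $0$ or $-1$. A *play* of a strategy is a configuration of all variables that has positive probability under it. A play is *lost* if some utility is $-1$. Thus $\mathrm{MEU}=0$ exactly when some strategy has no lost play.

The *view* of a variable at $j$ consists of $j$, its registers, and its slice at $j$ if it has a value. Whenever we use views, they cover only the registers existing at that stage of the construction.

### 6.2 CERTIFICATES

Let $f$ be a term with owner $D$ and $Q_f\neq\emptyset$. We show how chance can convey true information about $R_f$ to $B_f$, but no false information.

A walk in $G$ may repeat vertices and traverse arcs in either direction. An inner position of a walk is a *collider* if both adjacent arcs point to it. A walk is *open* if its inner positions in $O_D$ are exactly its colliders. The next lemma is a standard fact about d-separation.

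**Lemma 4** *Every $x\in R_f\setminus B_f$ is joined by an open walk in $A_f$ to a vertex of $B_f\setminus O_D$. All positions after the first are random variables. For $x=D$, the walk can be taken to be a directed path.*

*Proof:* Call $q\in A_f\setminus O_D$ *reached* if an open walk in $A_f$ from $B_f\setminus O_D$ ends at $q$. Such a walk can be chosen to be trivial or to enter $q$ from a child. Indeed, follow a directed path from $q$ to its first vertex in $B_f\cup O_D$. If that vertex is outside $O_D$, use the reversed path. Otherwise, append the path and its reverse to the given walk.

A walk chosen in this way extends to every parent and child of $q$ in $A_f$. Suppose $q$ and $z$ have a common child $u\in A_f$. If $u\in O_D$, the walk extends by $q\to u\leftarrow z$. Otherwise $u$ is reached, and a walk to $u$ extends to its parent $z$.

So every moral neighbor of a reached vertex is the end of an open walk. Hence all of $Q_f$ is reached, and $x$, which has a moral neighbor in $Q_f$, is the end of an open walk. Colliders have parents, and $A_f\setminus O_D$ contains no decision, so the other positions are random variables. The directed path was given in the proof of Lemma 1. ∎

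We first give $D$ a one-bit register, its *guess*, for each $x\in R_f\setminus(B_f\cup\{D\})$. We then build a *wire with deadline $D$* along the walk of each $x\in R_f\setminus B_f$.

Attach an auxiliary position $o$ to the walk. If the first arc leaves $x$, then $o$ replaces $x$. Otherwise we prefix an arc $o\to x$, making $x$ a collider. The colliders cut the walk into stretches $0,\dots,r$. Each stretch has a unique source from which its arcs point away. The source of stretch $0$ is $o$, and stretch $r$ ends at a vertex $y_x\in B_f$.

Each source draws a *token* $(m,s)$, consisting of a *claim* $m$ and a *secret* $s\in\mathbb F_2$. Secrets are uniform. At $o$, the claim is uniform among a blank $\bot$ and the $M$ true views of $x$. At the other sources, it is uniform among $\bot$ and all conceivable views of $x$.

The token is copied along its stretch, into a new register at each position other than $o$. The collider between stretches $i-1$ and $i$ receives a register holding
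$$(\text{same},\,s_{i-1}+s_i)\ \text{ if }m_{i-1}=m_i,\qquad(\text{different},\,s_i)\ \text{ otherwise}.$$
The token of $o$ is used at only one position, whose family contains $x$, so it can be averaged out in that table. Of all these registers, only those of the colliders lie in $O_D$.

Finally, we give one variable of $B_f\cap Q_f$ a *selector*, a register holding a uniform index $j$. From $B_f$ we can now read a purported view of each $x\in R_f$: the actual view at $j$ if $x\in B_f$, and the claim at $y_x$ otherwise. These views form a *certificate* if they are all views at $j$ and each secret at $y_x$, for $x\ne D$, differs from the corresponding guess in the view of $D$.

A wire is *idle* if all its sources draw $(\bot,0)$. This has positive probability whatever the state of $x$.

**Lemma 5** *(a) The decision $D$ can choose its guesses so that every certificate consists of true views.*

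*(b) Fix any strategy, an index $j$, and a play in which all wires with deadline $D$ or later are idle. There is another play in which $B_f$ holds a true certificate at $j$, and all wires with later deadlines are idle. The two plays agree on $O_D$ and on all components of random variables other than the selector and wires of $f$.*

*Proof:* (a) If some collider of a wire shows "different", take the last such collider, and add to its bit the bits of all subsequent colliders. The result is $s_r$, and $D$ uses it as its guess. If $s_r$ differs from the guess, then every collider shows "same", so $m_r=m_0$ is blank or true. The wire of $D$ itself has no collider, so its claim is always blank or true.

(b) Set the selector to $j$. In the wire of $x$, let every source draw the true view of $x$ at $j$, with a common secret opposite to the guess of $D$ (any common secret if $x=D$). The colliders still show $(\text{same},0)$, so $O_D$ is unchanged. Keep all other components of random variables, and recompute the later decisions from the strategy.

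This is again a play. Idle wires are always possible, and wires with earlier deadlines read only their own tokens and variables in $O_D$. The only other registers of random variables are selectors and the flags of Section 6.4. The flags read only other flags and values that have not changed. ∎

### 6.3 ENFORCING CONDITIONS

The *excerpt* of a set $B$ at $j$ lists $j$, the registers in $B$, and the slices of the values in $B$ at $j$ and at all indices named in those registers. As with views, registers added later are not covered.

A *condition* for a message $f$ is a set $\mathcal L$ of conceivable excerpts of $B_f$. It *holds* if the actual excerpt at every $j$ belongs to $\mathcal L$. A condition for a utility is any property of the states of its domain.

A *fault rule* for an owned term $f$ is a property of the views of $R_f$ at a common index. A *fault occurs* if the actual views have this property at some index.

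Section 6.4 starts the construction by giving conditions or fault rules to some terms, none below another. We then go through the decisions in temporal order, doing the following at $D$.

1. If $g_D$ has a condition $\mathcal L$, give $D$ a register, its *report*, ranging over all conceivable excerpts of $B_{g_D}$. Every term $f$ owned by $D$ gets this fault rule: the report belongs to $\mathcal L$, or it disagrees with the view of some $x\in R_f\setminus\{D\}$ at an index that the report names.
2. Give a condition to every term $f$ owned by $D$ that has a fault rule. If $Q_f\ne\emptyset$, carry out Section 6.2 and use the condition "there is a certificate, and it exhibits a fault". If $Q_f=\emptyset$, use "a fault occurs".

For a message, the conditions in step 2 are determined by any one excerpt. When $Q_f\neq\emptyset$, the index needed is named by the selector. When $Q_f=\emptyset$, the fault rule will always come from step 1, and the indices needed are named by the report.

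At the end, a utility with a condition is $-1$ where the condition holds and $0$ elsewhere. All other utilities are zero.

Call a strategy *proper* if its guesses follow Lemma 5(a), and each report is a true excerpt outside $\mathcal L$ whenever one exists.

**Lemma 6** *(a) In a play of a proper strategy, if the condition of $f$ fails, no utility at or below $f$ is $-1$. If $f$ has a fault rule and no fault occurs, its condition fails.*

*(b) A strategy has a lost play if it has a play of either of the following kinds:*

- *the condition of $f$ holds, and all wires with deadlines after the owner of $f$ are idle (all wires, if $f$ has no owner);*
- *a fault of $f$ occurs, and all wires with deadlines at or after the owner of $f$ are idle.*

*Proof:* (a) The second assertion follows from Lemma 5(a). The first is clear for a utility. If the condition of $g_D$ fails, then $D$ reports a true excerpt outside $\mathcal L$. No child of $g_D$ then has a fault, and induction applies.

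(b) A play of the second kind gives one of the first kind, directly if $Q_f=\emptyset$ and by Lemma 5(b) otherwise. For a utility, a play of the first kind is lost.

Suppose $f=g_D$ and its condition holds. If the report of $D$ is true, it belongs to $\mathcal L$. If it is false, it misrepresents some variable of $B_f$, which lies in $R_{f'}$ for a child $f'$. In both cases a child has a fault. Since $D$ comes after the owner of $f$, if there is one, the play is of the second kind for that child. Induction applies. ∎

### 6.4 THE INITIAL CONDITIONS

*Case 1: $\Gamma=\Gamma_K$.* Give each decision of $K$ a register, its *plea*. A plea is either "none" or consists of an index $i$ and purported slices at $i$ of all variables of $B_K$. If $B_K=\emptyset$, only "none" is available. An input $f$ with owner $D$ has a fault at $j$ if one of the following is true.

1. Two decisions in $R_f\cap K$ have different pleas.
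2. The plea of $D$ has index $j$, and its slices either satisfy $(B_K,j)$ or misrepresent a variable of $R_f\cap B_K$.
3. The plea of $D$ is "none", and $(R_f,j)$ is violated.

An input with $Q_f=\emptyset$ is a utility, so the requirement stated in Section 6.3 is met.

*Case 2: $\Gamma=\Gamma_f$.* Give each $v\in\Phi_f$ a *flag*. It is on exactly when all constraints $(\mathrm{fa}(v),j)$ hold and the flags of the parents of $v$ in $Q_f$ are on.

From every variable of $Q_f$, a directed path leads through $Q_f$ to $B_f\cap Q_f$ or to $\Phi_f\cap O_f$. Hence all family constraints hold exactly when the flags in these two sets are on.

If $f$ has an owner, carry out Section 6.2 for $f$. The condition of $f$ is that one of the following is true.

1. There is a certificate, and it exhibits a violated constraint $(R_f,j)$.
2. There is a certificate showing all flags in $\Phi_f\cap O_f$ on, the flags in $B_f\cap Q_f$ are on, and $(B_f,j')$ holds for every $j'$.

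If $f$ has no owner, the condition is the second alternative without the part about the certificate. In either case it says that every excerpt has a certain property, as required.

Let $\mathcal I_\tau$ denote the resulting diagram. Its state spaces do not depend on $\tau$.

**Lemma 7** *The diagrams $\mathcal I_\tau$ have the following properties.*

*(a) Every state names at most $C$ indices, where $C$ does not depend on $M$.*

*(b) A shift $\theta$ carries $\mathcal I_\tau$ to $\mathcal I_{\tau+\partial\theta}$ and preserves the indices named by a state. It fixes a state of $v$ if it vanishes at those indices and, when $v\in W$, $\theta_v=0$.*

*(c) A table entry depends on $\tau(h,j)$ only if $h$ is contained in the domain of the table or one of the entry's states names $j$.*

*(d) If $\tau$ has a single one, then exactly one of $\mathcal I_0$ and $\mathcal I_\tau$ has MEU zero.*

*Proof:* (a) The number of registers depends only on the structure. The number of indices in each register is bounded in terms of the older registers, independently of $M$.

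(b) The rules use only tests on symbols and indices, equality of views and slices, and satisfaction of constraints. All random draws are uniform on sets that shifts respect. The remaining claims follow from the definition of the action.

(c) Among the probability tables, only flags involve $\tau$, and the flag of $v$ involves only constraints on $\mathrm{fa}(v)$. By induction, fault rules and sets $\mathcal L$ consult $\tau$ only at indices named in the views or excerpts to which they are applied.

A utility table consults further indices in only two places. One is an input with $Q_f=\emptyset$ in Case 1, and the other is the initial term in Case 2. In both, the hyperedge consulted is the domain of the table.

(d) *Case 1, $\tau=0$.* If some $(B_K,j)$ is violated, all decisions of $K$ plead its true slices. Otherwise they plead "none". Setting their values to zero would then violate an even number of constraints, by (3), all on hyperedges meeting $K$. By Lemmas 2(b) and 3, they can instead choose values that satisfy every constraint. No input has a fault, so a proper strategy has no lost play, by Lemma 6(a).

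*Case 1, a single one.* Fix any strategy and keep all wires idle. If $B_K\neq\emptyset$, take the variable $X$ of Lemma 2(c), and fix all other values of random variables and all selectors. The decisions in $B_K$ do not depend on the value of $X$. Choose that value to satisfy all constraints $(B_K,j)$. By Lemma 2(a), $X$ has a coordinate on another hyperedge with which to make its number of ones even.

If the pleas in $K$ differ, Lemma 2(b) gives a fault of the first kind. A common plea other than "none" gives a fault of the second kind, by Lemma 2(a). If all pleas are "none", (3) gives a fault of the third kind. By Lemma 6(b), the strategy has a lost play.

*Case 2, a single one.* The owner of $f$, if any, is the last variable of $R_f$, and it also lies in another hyperedge. It can therefore choose its value so that all constraints $(R_f,j)$ hold. Let the strategy be proper. The first alternative of the condition is then impossible. The second would imply that all constraints hold, contradicting (3). By Lemma 6(a), no play is lost.

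*Case 2, $\tau=0$.* Fix any strategy. Consider the configuration of $O_f$ in which the wires are idle, the flags are on, the random variables have value zero, and the decisions follow the strategy. This determines the values on $R_f$.

The set $Q_f$ is connected in $\Gamma_f$ and meets every hyperedge except $R_f$. By Lemma 3, we can choose its values so that all constraints on these hyperedges hold, with the possible exception of $(B_f,1)$. By (3), this exception does not arise if all constraints $(R_f,j)$ hold. All flags are now on, so the configuration extends to a play with idle wires.

If $f$ has an owner, apply Lemma 5(b), using the index of a violated constraint $(R_f,j)$ if there is one, and any index otherwise. The condition of $f$ then holds, and Lemma 6(b) gives a lost play. ∎

## 7 OPTIMALITY OF THE WIDTH

Give every variable $v$ a set $\mathcal X_v$ of $d$ states. A *circuit* is a finite acyclic directed graph of gates, with labelled arcs and one output gate. A gate without predecessors holds a constant or a table entry. Every other gate applies an arbitrary function to the multiset of pairs (label, value) on its incoming arcs.

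A *renaming* $\pi$ permutes each set $\mathcal X_v$. A circuit is *symmetric* if every renaming extends to an automorphism $\alpha$. This means that $\alpha$ preserves arcs, labels, functions, constants, and the output, and sends a gate holding a table's entry at $\xi$ to a gate holding its entry at $\pi\xi$. Writing $\gamma[\mathcal I]$ for the value of gate $\gamma$ on the diagram $\mathcal I$, we then have
$$(\alpha\gamma)[\pi\mathcal I]=\gamma[\mathcal I].\tag{4}$$

We use two published results.

- (Dixon and Mortimer, 1996, Theorem 5.2B.) For fixed $r\geq1$ and large $d$, every subgroup of index less than $\binom dr$ in the symmetric group on $d$ points preserves a set $\Delta$ of fewer than $r$ points and contains all even permutations fixing $\Delta$ pointwise.
- (Seymour and Thomas, 1993.) If $\Gamma$ has treewidth at least $w$, one can assign to every set $S$ of at most $w$ vertices a component $\beta(S)$ of $\Gamma-S$, so that any two assigned components intersect or are joined by an edge.

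**Theorem 2** *For every structure of width $w$, there is an integer $d_0$ with the following property. If $d$ is a multiple of $d_0$, every symmetric circuit that computes the MEU of all diagrams with this structure and $d$ states per variable has at least $\binom d{w+1}$ gates. This holds even if the circuit only decides whether the MEU is zero.*

*Proof:* Take the diagrams of Lemma 7 with $M=2wC+1$. Let $d_0$ be large and divisible by twice the size of each of their state spaces. Enlarge every state space to $d$ states by adding a component that all other tables ignore, drawn uniformly for random variables. The MEU is unchanged, and every shift now acts by even permutations.

Suppose a symmetric circuit with fewer than $\binom d{w+1}$ gates decides whether the MEU is zero.

*Supports.* For a gate $\gamma$, let $H$ be the group of renamings that have an extension fixing $\gamma$. Its index is at most the number of gates. The same bound holds for the index of $H_v=H\cap\mathrm{Sym}(\mathcal X_v)$ in $\mathrm{Sym}(\mathcal X_v)$. So the theorem of Dixon and Mortimer gives a set $\Delta_v\subseteq\mathcal X_v$ of at most $w$ states.

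The complement of $\Delta_v$ is the unique orbit of $H_v$ with more than $d/2$ points. Since $H$ normalizes $H_v$, it preserves $\Delta_v$. The index of $H$ is therefore at least
$$\prod_v\binom d{|\Delta_v|}\ \ge\ \binom d{\sum_v|\Delta_v|}.$$
As $d$ is large, this gives $\sum_v|\Delta_v|\le w$.

Call the states in these sets the *support* of $\gamma$. By uniqueness, an automorphism extending $\pi$ moves supports according to $\pi$. A shift that fixes the support pointwise belongs to $H$. The support of a gate holding a table entry includes the states of that entry.

Let $S_\gamma$ be the set of $v\in W$ with $\Delta_v\ne\emptyset$, and let $J_\gamma$ be the set of indices named by the support. Then $|S_\gamma|\le w$ and $|J_\gamma|\le wC$. Call a constraint $(h,j)$ *free* for $\gamma$ if $h$ meets $\beta(S_\gamma)$ and $j\notin J_\gamma$.

*Induction.* For a constraint $c$, write $\mathcal I_c$ for the diagram in which $\tau$ has its single one at $c$. We claim that
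$$\gamma[\mathcal I_0]=\gamma[\mathcal I_c]\quad\text{whenever $c$ is free for $\gamma$.}\tag{5}$$
For gates without predecessors, this follows from Lemma 7(c).

For any other gate $\gamma$, partition the incoming arcs according to the pair $(S_{\gamma'},J_{\gamma'})$ of the gate $\gamma'$ from which they come. Consider one class, with pair $(S',J')$. Since $\beta(S_\gamma)$ and $\beta(S')$ intersect or are adjacent, some hyperedge $h'$ meets both. Since $M>2wC$, some index $j'$ lies outside $J_\gamma\cup J'$. Thus $c'=(h',j')$ is free for $\gamma$ and for all predecessors in the class.

Lemma 3, applied to $\beta(S_\gamma)$, gives a shift $\theta$ with $\partial\theta=1_c+1_{c'}$ that vanishes on $S_\gamma$ and at all indices in $J_\gamma$. By Lemma 7(b), it fixes the support of $\gamma$ pointwise. So it extends to an automorphism $\alpha$ fixing $\gamma$.

Shifts preserve named indices, so $\alpha$ permutes the arcs of the class. For each predecessor $\gamma'$ in the class, the induction hypothesis and (4) give
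$$\gamma'[\mathcal I_0]=\gamma'[\mathcal I_{c'}]=(\alpha\gamma')[\mathcal I_c].$$
Each class therefore supplies the same multiset of labelled values on $\mathcal I_0$ and on $\mathcal I_c$. This proves (5).

The output gate has empty support, so some constraint $c$ is free for it. By (5), the circuit gives the same answer on $\mathcal I_0$ and $\mathcal I_c$, contradicting Lemma 7(d). ∎

A *table method* for a structure is a fixed sequence of steps that computes the MEU for all state spaces. Each step either combines tables entrywise by an arbitrary function, or eliminates a variable by a function of the multiset of its entries, such as their sum or maximum. A table may contain several copies of a variable.

**Corollary 1** *For every structure, the least possible number of variables in the largest table of a table method is exactly $w+1$.*

*Proof:* Section 5 gives a table method with tables of at most $w+1$ variables. A method with at most $k$ variables per table gives a symmetric circuit with $O(d^k)$ gates, one for each entry. By Theorem 2, $k\ge w+1$. ∎

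Absorption in a strong junction tree is a table method. So are arc reversal, fusion, and evaluation of a multi-operator cluster DAG. Hence none of them has a smaller largest table than our method on any diagram, and Section 4.1 shows that the difference can be unbounded for strong junction trees and cluster DAGs.

## 8 CONCLUSION

The strong junction tree can be replaced by a nested system of unconstrained junction trees, and the width of this system is exactly what local computation requires. For a fixed structure, the smallest symmetric circuit for the MEU has $\Theta(d^{w+1})$ gates, for all $d$ divisible by a constant depending on the structure.

The algorithm may repeat an inference for several terms, so its bound has a factor $N^2$ where a strong junction tree has $N$. The lower bound concerns large state spaces and symmetric computation. It does not apply to algorithms that depend on a numbering of the states, such as those based on fast matrix multiplication. The optimal cost for a fixed number of states, for instance for binary variables, remains open.
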